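# The Sample Complexity of Unbounded Awareness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Reingold and Rothblum showed how to achieve metric multifairness on a collection $\mathcal C$ of large comparisons from about $\log|\mathcal C|$ noisy samples of an unknown similarity metric. For the collection of *all* comparisons of density at least $\gamma$ among $N$ individuals, this is about $N^2$ samples. We determine how far that bound can be improved. The number of samples that is necessary and sufficient is
$$N^{\,2-(\Gamma+o(1))/\ln(1/\gamma)}$$
as $N\to\infty$ and then $\gamma\to0$, where $\Gamma$ is an explicit function of the fairness slack $\tau$. For small $\tau$, we have $\Gamma\sim3\pi\tau/4$ when competing with the best multifair predictions, and $\Gamma\sim\sqrt{3\tau}$ when competing with the best individually fair ones. Without the triangle inequality, these constants become $\pi\tau/2$ and $\sqrt{2\tau}$. The obstacle is the noise: with exact distances, $O(N)$ samples suffice. We also find the number of independent ratings per pair at which the sample complexity becomes linear.

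## 1 Introduction

When an algorithm scores applicants for a loan or a job, it is natural to require that comparable applicants receive comparable scores. Dwork *et al.* [6] formalized this requirement as a Lipschitz condition with respect to a similarity metric. The metric is rarely available in full. More plausibly, experts rate a limited number of pairs, and their ratings are right only on average.

Kim, Reingold and Rothblum [13] introduced *metric multifairness* for this situation. It imposes the Lipschitz condition in expectation over each set of pairs, or *comparison*, in a collection $\mathcal C$. If every comparison has density at least $\gamma$, their algorithm achieves slack $\tau$ and near-optimal loss from $\tilde O(\log|\mathcal C|/\gamma\tau^2)$ noisy ratings of random pairs. They propose taking $\mathcal C$ to be a computationally bounded class.

They also consider dropping the computational bound and protecting every large comparison. As evidence against this, they prove an $\Omega(\log|\mathcal C|)$ lower bound for a collection built from parities. A wide gap remains. On $N$ individuals there are $2^{\Theta(N^2)}$ large comparisons, so their upper bound is quadratic in $N$. Their lower bound uses exact distances, and with exact distances a linear number of samples already protects every large comparison.

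In this work, we close the gap by finding the exponent of $N$, including the leading constant of its distance from $2$ as $\gamma\to0$. Our main result is a nearly quadratic lower bound. It is unconditional, holds for true metrics, and applies even to learners that only compete with perfectly fair predictions. A matching algorithm improves on the quadratic bound by a polynomial factor. Together they give the exponent $2-(\Gamma+o(1))/\ln(1/\gamma)$, where $\Gamma$ behaves as follows for small $\tau$.

| The learner competes with | Symmetric distances | Metrics |
|---|---|---|
| individually fair predictions | $\sqrt{2\tau}$ | $\sqrt{3\tau}$ |
| multifair predictions | $\pi\tau/2$ | $3\pi\tau/4$ |

The results of [13] hold with or without the triangle inequality. The two columns show exactly how much an optimal learner gains from it.

## 2 Setting and fairness on all large comparisons

**Notation.** We work in the post-processing setting of [13]. Let $\mathcal X$ be a set of $N$ individuals. Unless stated otherwise, $\mathbf E$ and $\Pr$ refer to a uniform pair in $\mathcal X\times\mathcal X$, and $\mathbf E_S$ to a uniform pair in $S$. Predictions are functions $f:\mathcal X\to[-1,1]$, and we put $g_f(x,x')=|f(x)-f(x')|$. We write $z_+=\max(z,0)$.

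A *distance* is a symmetric function $d:\mathcal X\times\mathcal X\to[0,2]$ that vanishes on the diagonal. A *metric* is a distance that obeys the triangle inequality. We treat the two classes together by setting
$$R=2\ \text{ for distances},\qquad R=4/3\ \text{ for metrics}.$$
By default, asymptotic notation refers to $N\to\infty$ with all other parameters fixed. "With high probability" means with probability $1-o(1)$.

### 2.1 Metric multifairness

**Definition** ([13]). Predictions $f$ are *$(\mathcal C,d,\tau)$-metric multifair* if $\mathbf E_S[g_f-d]\le\tau$ for every $S\in\mathcal C$.

We study the largest collection allowed at density $\gamma$:
$$\mathcal C_\gamma=\{S\subseteq\mathcal X\times\mathcal X:\ |S|\ge\gamma N^2\}.$$

### 2.2 Learning model

**Metric access.** A sample is an independent uniform pair $(x,x')$ together with $r$ ratings. Given the sampled pairs, all ratings are independent, lie in $[0,2]$, and have mean equal to the distance of their pair. The model of [13] is $r=1$. Larger $r$ describes a panel whose members rate each pair independently.

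**Label access.** The learner knows labels $y:\mathcal X\to[-1,1]$ and a continuous loss $L$. We write $L(f)$ for the average of $L(f(x),y(x))$ over $\mathcal X$.

**Measuring optimality.** We consider two benchmarks.

- Under the *individual benchmark*, $f^*$ is *admissible* for $d$ if $g_{f^*}\le d$ on every pair.
- Under the *multifair benchmark*, $f^*$ is *admissible* for $d$ if it is $(\mathcal C_\gamma,d,0)$-metric multifair.

Predictions $f$ are *$\varepsilon$-optimal* if $L(f)\le L(f^*)+\varepsilon$ for every admissible $f^*$. Both notions are cases of the $(\mathcal H,\varepsilon)$-optimality of [13]. In the first, $\mathcal H$ consists of all singletons, and in the second, $\mathcal H=\mathcal C_\gamma$. The first is easier to meet.

### 2.3 The rate

For $0<u<1$ and $0\le a<1-u$, define
$$\Gamma(a,u)=\int_a^{a+u}\sqrt{\frac{z-a}{z\,(a+u-z)(1-z)}}\;dz .$$
The two benchmarks have rates
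$$\Gamma_{\rm ind}(u)=\Gamma(0,u),\qquad \Gamma_{\rm mult}(u)=\min_{0\le a<1-u}\Gamma(a,u).$$

**Proposition 1.** *The minimum is attained, both rates are continuous on $(0,1)$, and*
$$\Gamma_{\rm ind}(u)=2\operatorname{artanh}\sqrt u,\qquad \pi u\le\Gamma_{\rm mult}(u)\le\frac{\pi u}{\sqrt{1-u^2}}.$$

The proof is in Appendix A.3. From now on, fix either class and either benchmark, and let $\Gamma_*$ be the rate of that benchmark. For $0<\tau<R$, put
$$k_*(\gamma,\tau)=\frac{\ln(1/\gamma)}{\Gamma_*(\tau/R)}.$$
Informally, $k_*$ is the number of times the learner must see the same pair rated.

## 3 Post-processing from repeated pairs

We first show that the quadratic bound can always be improved by a power of $N$.

**Theorem 2.** *Let $0<\tau<R$ and $0<\gamma<1$. There is an integer $k\ge1$ such that, for every $r\ge1$, Algorithm 1 uses*
$$O\big(N^{2-1/\lceil k/r\rceil}\big)$$
*samples and with high probability returns $0$-optimal, $(\mathcal C_\gamma,d,\tau)$-metric multifair predictions. For fixed $\tau$ and $\alpha>0$, one can take $k\le(1+\alpha)k_*(\gamma,\tau)$ for all sufficiently small $\gamma$. For metrics and $\tau>4/3$, the guarantee holds with $k=1$ for every $\gamma$.*

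An exact distance can be copied to simulate a panel of any size. The theorem therefore includes the $O(N)$ bound for noiseless samples.

For $P,Q\subseteq\mathcal X$, define the *rectangle moments* $M_i(d;P,Q)=\mathbf E[\mathbf 1_{P\times Q}\cdot d^{\,i}]$. The constants $k,\eta,c_1,c_2$ below do not depend on $N$ and are set in Appendix A.

> **Algorithm 1: Optimistic moment matching**
>
> 1. Let $j=\lceil k/r\rceil$ and draw $\lceil c_2N^{2-1/j}\rceil$ samples.
> 2. Among the ordered pairs drawn at least $j$ times, choose a uniform subset $\mathcal T$ of size $c_1N$. Let $\Delta_{e,1},\dots,\Delta_{e,k}$ be the first $k$ ratings of $e\in\mathcal T$.
> 3. Call a distance $d'$ *plausible* if, for all $P,Q\subseteq\mathcal X$ and $1\le i\le k$,
> $$\Big|M_i(d';P,Q)-\frac1{|\mathcal T|}\sum_{e\in\mathcal T\cap(P\times Q)}\Delta_{e,1}\cdots\Delta_{e,i}\Big|\le\eta .$$
> 4. Output predictions of least loss among those admissible for some plausible $d'$.
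>
> If step 2 or step 4 is impossible, output $f=0$.

The true distance is plausible with high probability, which gives optimality. The difficulty is fairness, since a plausible $d'$ may differ from $d$ on almost every pair. We bound the fairness violation by a polynomial in the distance whose coefficients are constant on the blocks of a bounded partition. Such a polynomial has nearly the same expectation under $d$ and $d'$.

The triangle inequality enters only in the analysis. Apart from a few pairs, it confines the distances in each block to an interval of length about $4/3$, which lowers the degree needed. Appendix A contains the full proof.

## 4 Hardness of protecting every large comparison

Our main result shows that the exponent in Theorem 2 is asymptotically optimal.

**Theorem 3.** *Fix $\tau>0$, $\varepsilon\ge0$ and $0<\alpha<1$ with $\tau+2\varepsilon<R$. For all sufficiently small $\gamma$ and every $r\ge1$, let*
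$$j=\left\lceil\frac{(1-\alpha)\,k_*(\gamma,\tau+2\varepsilon)}{r}\right\rceil .$$
*There is a distribution over instances on which every algorithm using $o(N^{2-1/j})$ samples has probability $o(1)$ of returning $\varepsilon$-optimal, $(\mathcal C_\gamma,d,\tau)$-metric multifair predictions. The instances have labels in $\{-1,1\}$, ratings in $\{0,2\}$, and the absolute loss.*

The construction splits the population into halves $A$ and $B$, and the labels reward scoring $A$ above $B$. A small random subset of $A$ is special: each of its members is unusually close to a small fraction of $B$. Distances from ordinary and special members come from two distributions whose first $k\approx k_*$ moments agree. The learner therefore learns nothing about a member's type until one of that member's pairs has been rated $k+1$ times. To be competitive it must give high scores to ordinary members. It then gives equally high scores to special members, and their close pairs form a violated large comparison. The details are in Appendix B.

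**Explicit parameters.** The same construction gives a bound that does not require $\gamma\to0$.

**Proposition 4.** *Let $\beta,u\in(0,1)$ and let $k\ge0$ be an integer. Suppose that*
$$\tau+2\varepsilon<(1-\beta)Ru\qquad\text{and}\qquad \gamma<\tfrac\beta2\,e^{-k\Gamma_{\rm ind}(u)}.$$
*Then the conclusion of Theorem 3 holds under both benchmarks with $j=\lceil(k+1)/r\rceil$.*

For example, take metrics, $r=1$, $\varepsilon=0$ and $\gamma=\tau=0.01$. The choice $\beta=1/3$, $u=0.012$, $k=12$ shows that $\Omega(N^{2-1/13})$ samples are needed. For any fixed $\gamma<1/2$ and $\varepsilon=O(\tau)$, the proposition gives the lower bound $N^{2-O(\sqrt\tau)}$ as $\tau\to0$.

**The exponent.** Combining Theorems 2 and 3 gives the result announced in the introduction.

**Corollary 5.** *Fix $0<\tau<R$ and $r=1$. Let $m_\gamma(N)$ be the least number of samples from which some algorithm returns $0$-optimal, $(\mathcal C_\gamma,d,\tau)$-metric multifair predictions with probability at least $2/3$ on every instance. Then*
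$$\lim_{\gamma\to0}\ \ln(1/\gamma)\cdot\Big(2-\limsup_{N\to\infty}\log_N m_\gamma(N)\Big)=\Gamma_*(\tau/R),$$
*and the same holds with $\liminf$ in place of $\limsup$.*

If an excess loss of $O(\tau)$ is allowed, as in [13], the two theorems still agree up to a constant factor in the rate for small $\tau$. The sample complexity is then $N^{2-\Theta(\tau/\ln(1/\gamma))}$ under the multifair benchmark and $N^{2-\Theta(\sqrt\tau/\ln(1/\gamma))}$ under the individual one.

**The size of the panel.** Take $\varepsilon=0$ and $\gamma$ small. With $r\ge(1+\alpha)k_*$ ratings per pair, $\Theta(N)$ pairs are necessary and sufficient. With $r<(1-\alpha)k_*$, the learner needs $\Omega(N^{3/2})$ pairs. For metrics, the individual benchmark and small $\tau$, the threshold is about $\ln(1/\gamma)/\sqrt{3\tau}$. By comparison, averaging the ratings of each pair and applying Hoeffding's inequality calls for a panel of order $\ln(1/\gamma)/\tau^2$.

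## 5 Related works and discussion

The model and the question come from [13]. The closest other work is that of Rothblum and Yona [16]. They allow a small fraction of pairs to violate the Lipschitz condition by more than a given slack, and they show that this notion generalizes when distances are exact. The linear bound for noiseless samples is essentially their generalization argument.

Our results carry over to their notion. Multifairness on $\mathcal C_\gamma$ implies $\Pr[g_f>d+\tau]<\gamma$. Conversely, $\Pr[g_f>d+\tau]\le\gamma$ implies $(\mathcal C_{2\gamma/\zeta},d,\tau+\zeta)$-metric multifairness for every $\zeta>0$. By continuity of the rate, Corollary 5 under the individual benchmark also gives the exponent for approximate metric fairness from noisy ratings.

Other work on unknown metrics assumes a parametric form [8], chooses queries to a human arbiter [10], elicits pairwise constraints [11], or asks panels of auditors to flag violations [1]. We are not aware of an earlier superlinear lower bound or subquadratic upper bound for $\mathcal C_\gamma$ in the noisy model of [13].

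Our proofs use several known ideas.

- That $k$ binary observations per item reveal exactly $k$ moments is the basis of Tian, Kong and Valiant [19] and of later work on populations of means [14, 20]. Those papers estimate a one-dimensional distribution in Wasserstein distance. Brennan *et al.* [2] estimate the mass above a threshold.
- Moment matching was combined with the rarity of repeated samples by Raskhodnikova *et al.* [15]. Its duality with polynomial approximation is standard in estimation and testing [3, 12, 21].
- The potential-theoretic tools are classical; see Saff and Totik [17].
- Comparing matrices on all rectangles is the cut-norm method of Frieze and Kannan [7].
- Our partition of a metric uses the landmark argument behind stretch-3 distance sketches [4, 5, 18].

What is new is the pair of matching reductions between fair post-processing and a weighted polynomial problem, and the sharp exponents that follow.

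The results have limits. Algorithm 1 is an information-theoretic procedure with large constants, and we make no claim about its running time. The upper bound assumes uniformly sampled pairs. For $\varepsilon>0$, we locate the rate only between its values at $\tau$ and $\tau+2\varepsilon$.

For the collection of judgments, the results point to a choice. With single ratings of random pairs, protecting every large comparison is almost as expensive as rating all pairs, which supports the computational bound of [13]. Having enough experts rate the *same* pairs removes the statistical need for that bound.

## A Analysis of Algorithm 1

**Overview of analysis.** Theorem 2 follows from two lemmas, proved in Appendices A.1 and A.2.

**Lemma 6.** *For all $k,r,\eta$ there are $c_1,c_2$ such that, with high probability, step 2 succeeds and the true $d$ is plausible.*

**Lemma 7.** *For $\tau$ and $\gamma$ as in Theorem 2, there are an integer $k$ obeying the bounds stated there and an $\eta>0$, both independent of $N$, with the following property. Suppose that $d$ is in the class under consideration, $d'$ is any distance, and*
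$$|M_i(d;P,Q)-M_i(d';P,Q)|\le2\eta\qquad\text{for all }P,Q\subseteq\mathcal X,\ 1\le i\le k.\tag{1}$$
*Then every $f$ that is admissible for $d'$ is $(\mathcal C_\gamma,d,\tau)$-metric multifair.*

*Proof of Theorem 2.* Assume the event of Lemma 6. The pairs $(f,d')$ allowed in step 4 form a nonempty compact set, so the minimum is attained. Every $f^*$ admissible for $d$ is a candidate, so the output is $0$-optimal. The output is admissible for some plausible $d'$. Since $d$ is plausible too, (1) holds, and Lemma 7 gives fairness. ∎

### A.1 Estimating the rectangle moments

*Proof of Lemma 6.* Take $c_1=\lceil4^{k+1}/\eta^2\rceil$ and $c_2=(2c_1\,j!)^{1/j}$. The number of samples $m$ is $o(N^2)$, so the expected number of pairs drawn at least $j$ times is
$$N^2\Pr[\mathrm{Bin}(m,N^{-2})\ge j]=(1+o(1))\,N^2\,\frac{(m/N^2)^j}{j!}=(2+o(1))\,c_1N .$$
These events are negatively correlated for distinct pairs, so the variance of the count is at most its mean. By Chebyshev's inequality, step 2 succeeds with high probability. Given that it does, $\mathcal T$ is by symmetry a uniform subset of $\mathcal X\times\mathcal X$ of size $c_1N$.

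Fix $i,P,Q$. Given the sampled pairs and $\mathcal T$, the products $\Delta_{e,1}\cdots\Delta_{e,i}$ are independent, lie in $[0,2^k]$, and have means $d(e)^i$. Apply Hoeffding's inequality [9] with deviation $\eta/2$ twice: once to the ratings, and once, for sampling without replacement, to $\mathcal T$. The estimate in step 3 then misses $M_i(d;P,Q)$ by more than $\eta$ with probability at most
$$4\exp\big(-c_1N\eta^2/(2\cdot4^k)\big)\le4e^{-2N}.$$
A union bound over the $k4^N$ triples $(i,P,Q)$ finishes the proof. ∎

### A.2 Fairness analysis

We need a partition of the population and a family of polynomials. A *block* of a partition of $\mathcal X$ is a product of two of its cells.

**Lemma 8.** *For all $\zeta,\rho>0$ there is a $K$, independent of $N$, with the following property. For every $d$ in the class and every $f$, there are a partition of $\mathcal X$ into at most $K$ cells and a number $z_0\in[-2,2]$ for each block such that:*

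1. *$g_f$ varies by at most $\zeta$ on each block;*
2. *all but a $\rho$-fraction of all pairs have $d\in[z_0,\,z_0+R+\zeta]$, where $z_0$ belongs to the pair's block.*

*Proof.* Grouping the values of $f$ into intervals of length $\zeta/2$ gives the first property, which survives refinement. For $R=2$, take $z_0=0$.

Now let $d$ be a metric. Draw $n=\lceil1/\rho\rceil$ independent uniform landmarks $x_1,\dots,x_n$. Call a pair $(x,x')$ *good* if $d(x,x_i)\le d(x,x')$ for some $i$. For a uniform pair, $x',x_1,\dots,x_n$ are exchangeable given $x$, so the pair fails to be good with probability at most $1/(n+1)$. Fix landmarks for which all but a $\rho$-fraction of pairs are good, and put
$$U(x,x')=\min\Big\{2,\ \min_i\big(d(x,x_i)+d(x_i,x')\big)\Big\}.$$
Always $d\le U$. On a good pair with landmark $x_i$,
$$U\le2d(x,x_i)+d(x,x')\le3d(x,x'),$$
so $d\ge U/3\ge U-4/3$. Refine the partition by grouping the distance to each landmark into intervals of length $\zeta/2$. Then $U$ varies by at most $\zeta$ on each block. Take $z_0$ to be the minimum of $U$ on the block, minus $4/3$. ∎

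**Lemma 9.** *Let $u,\zeta\in(0,1)$, $v\in\mathbb R$ and $0<\lambda<\Gamma_*(u)$. For every sufficiently large $k$, there is a real polynomial $H_v$ of degree at most $k$ such that:*

- **(P1)** *$H_v(z)\ge(v-u-z)_+$ for $z\in[0,1]$;*
- **(P2)** *$H_v(z)\le e^{-\lambda k}$ for all real $z\ge v$;*
- **(P3)** *under the multifair benchmark, $H_v(z)\le v-z+\zeta$ for all real $z<v$.*

We defer the proof to Appendix A.3.

*Proof of Lemma 7.* **Parameters.** Let $\tau<R$ and $\alpha>0$. For $0<\zeta<\tau/10$, put
$$\ell=R+\zeta\le3,\qquad s=\tau-10\zeta,\qquad u=s/\ell .$$
By Proposition 1, we can choose $\zeta$ and $\lambda<\Gamma_*(u)$ so that $(1+\alpha)\lambda>\Gamma_*(\tau/R)$. Let $k_0$ be large enough for Lemma 9 to apply to each of the finitely many $v$ with $\ell v\in\zeta\mathbb Z\cap[-6,6]$. None of these choices depends on $\gamma$. Set
$$k=\max\big\{k_0,\ \lceil\lambda^{-1}\ln(1/(\zeta\gamma))\rceil\big\}.$$
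Then $e^{-\lambda k}\le\zeta\gamma$, and $k\le(1+\alpha)k_*(\gamma,\tau)$ for small $\gamma$.

For metrics with $\tau>4/3$, instead choose $\zeta\in(0,1)$ so that $u\ge1$, and set $k=1$. Take $H_v=0$ for $v\le1$ and $H_v(z)=v-z$ for $v>1$. These satisfy (P1), (P3), and (P2) with right side $0$, so the rest of the proof is the same.

Consider the polynomials $z\mapsto\ell H_v((z-z_0)/\ell)$, with $v$ as above and $z_0\in[-2,2]$. Let $\Lambda$ bound the absolute values of their coefficients and of their values on $[0,2]$. Put $\rho=\zeta\gamma/(\Lambda+4)$, take $K$ from Lemma 8, and put $\eta=\zeta\gamma/(2k\Lambda K^2)$.

**A threshold for $d'$.** Write $g=g_f$ and $\bar\gamma=\lceil\gamma N^2\rceil/N^2$. There is a $t\in[-2,2]$ with
$$\Pr[g-d'>t]\le\bar\gamma,\qquad t+\bar\gamma^{-1}\,\mathbf E(g-d'-t)_+\le0.\tag{2}$$
Under the individual benchmark, take $t=0$; then $g-d'>t$ never occurs. Under the multifair benchmark, let $t$ be the $\bar\gamma N^2$-th largest value of $g-d'$. The second expression in (2) is then the average of $g-d'$ over the top $\bar\gamma N^2$ pairs, which is at most $0$ by admissibility.

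**The test polynomials.** Apply Lemma 8 to $d$ and $f$. On each block, choose $w\in z_0+\zeta\mathbb Z$ such that
$$g-t-2\zeta\le w\le g-t$$
throughout the block. Then $|w|\le4$ and $|w-z_0|\le6$. Assign to the block the polynomial $G(z)=\ell H_v((z-z_0)/\ell)$ with $v=(w-z_0)/\ell$. By (P1)–(P3),
$$\begin{aligned}
G(z)&\ge(w-s-z)_+&&\text{for }z\in[z_0,z_0+\ell],\\
G(z)&\le3\zeta\gamma&&\text{for }z\ge w,\\
G(z)&\le w-z+3\zeta&&\text{for }z<w\text{ (multifair benchmark).}
\end{aligned}$$
If $d'<w$ at a pair, then $g-d'>t$ there. So the third line is not needed under the individual benchmark, and in both cases
$$\mathbf E\,G(d')\le\mathbf E(g-d'-t)_++6\zeta\bar\gamma .$$
Summing (1) over at most $K^2$ blocks and $k$ powers gives
$$\mathbf E\,G(d)\le\mathbf E\,G(d')+\zeta\gamma .$$
The lower bound on $G$ applies to $z=d$ on all but a $\rho$-fraction of pairs. Hence
$$\mathbf E(g-d-t-s-2\zeta)_+\le\mathbf E(w-s-d)_+\le\mathbf E\,G(d)+\rho(\Lambda+4)=\mathbf E\,G(d)+\zeta\gamma .$$

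**Conclusion.** Every $S\in\mathcal C_\gamma$ has density at least $\bar\gamma$. The last three displays and (2) give
$$\begin{aligned}
\mathbf E_S[g-d]&\le t+s+2\zeta+\bar\gamma^{-1}\mathbf E(g-d-t-s-2\zeta)_+\\
&\le s+10\zeta+t+\bar\gamma^{-1}\mathbf E(g-d'-t)_+\ \le\ \tau .\qquad∎
\end{aligned}$$

### A.3 Deferred proofs

**Technical lemma.** The upper and lower bounds both use the following potential, which is why their constants agree.

**Lemma 10.** *Let $0\le a<b<1$. Put $\Sigma=[0,a]\cup[b,1]$ if $a>0$, and $\Sigma=[b,1]$ if $a=0$. There is a probability measure $\sigma$ on $\Sigma$ whose potential $V(z)=\int\ln|z-x|\,d\sigma(x)$ is continuous on $\mathbb C$, is constant on each interval of $\Sigma$, and satisfies*
$$V'(z)=-\sqrt{\frac{z-a}{z(b-z)(1-z)}}\qquad\text{for }a<z<b.$$
*In particular, $V(a)-V(b)=\Gamma(a,b-a)$.*

*Proof.* On the upper half-plane define, with principal square roots,
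$$h(z)=\frac{\sqrt{z-a}}{\sqrt z\,\sqrt{z-b}\,\sqrt{z-1}} .$$
Its boundary values are $|h|$ on $(1,\infty)$, $-|h|$ on $(-\infty,0)\cup(a,b)$, and $-i|h|$ in the interior of $\Sigma$. By reflection, $h$ extends analytically to $\mathbb C\setminus\Sigma$, with jump $-2i|h|$ across $\Sigma$. Its singularities are at worst inverse square roots, and $zh(z)\to1$ at infinity. Cauchy's formula therefore gives
$$h(z)=\int\frac{d\sigma(x)}{z-x},\qquad\text{where } d\sigma=\pi^{-1}|h(x)|\,dx\ \text{ on }\Sigma .$$
Letting $z\to\infty$ shows that $\sigma$ has mass $1$. Its density is in $L^{3/2}$, so $V$ is continuous by Hölder's inequality.

For $y>0$ we have $\partial_xV(x+iy)=\operatorname{Re}h(x+iy)$. Integrate in $x$ and let $y\downarrow0$, using dominated convergence. On the real line, $V$ is then an antiderivative of the boundary value of $\operatorname{Re}h$. That value is $0$ inside $\Sigma$ and $-|h|$ on $(a,b)$. ∎

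**Proof of Lemma 9.** If $v\le u$, take $H_v=0$. If $v\ge1$, take $H_v(z)=v-z$. Assume from now on that $u<v<1$.

*Individual benchmark.* Let $n$ be the largest odd integer at most $k$, and let $T_n$ be the Chebyshev polynomial of degree $n$. Put
$$H_v(z)=\frac{1+T_n\big(1+2\frac{v-z}{1-u}\big)}{\cosh(n\,\Gamma_{\rm ind}(u))}.$$
For $z\le1$, the argument of $T_n$ is at least $-1$, so $H_v\ge0$. For $z\le v-u$, the argument is at least $\frac{1+u}{1-u}=\cosh\Gamma_{\rm ind}(u)$, so $H_v\ge1$. This proves (P1).

For $z\ge v$, the argument is at most $1$, where $T_n\le1$ because $n$ is odd. Hence $H_v\le4e^{-n\Gamma_{\rm ind}(u)}$, which proves (P2) for large $k$.

*Multifair benchmark.* We build a polynomial probability density concentrated on $[v-u,v]$ and integrate it twice. In this part, asymptotic notation refers to the degree.

Apply Lemma 10 with $a=v-u>0$ and $b=v$, and write $\Gamma=\Gamma(a,u)>\lambda$. Choose $\omega>0$ with $\lambda(1+\omega)<\Gamma-\omega$, and let
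$$W(z)=V(z)+\omega\ln(1+z).$$
Then $W\le W(a)$ on $[0,a]$, and $W\le W(a)-\Gamma+\omega\ln2$ on $[b,1]$. Since $V'(z)\to0$ as $z\downarrow a$, some $c\in(a,b)$ has $W(c)>W(a)$. By continuity, there is a $\delta\in(0,1/2)$ with
$$W<W(c)\ \text{ on }[-\delta,a],\qquad W\le W(c)-\Gamma+\omega\ \text{ on }[b,1+\delta].\tag{3}$$

Let $J=[-\delta,1+\delta]$. Take monic polynomials $p_n$ of degree $n$ with zeros in $\Sigma$, such that the empirical distributions of the zeros converge weakly to $\sigma$. We claim that
$$\tfrac1n\ln|p_n|\le V+o(1)\ \text{ uniformly on }J,\qquad \tfrac1n\ln|p_n|\to V\ \text{ uniformly near }c.\tag{4}$$
For fixed $\theta>0$, the functions $x\mapsto\ln\max(|z-x|,\theta)$ with $z\in J$ are uniformly bounded and uniformly Lipschitz on $\Sigma$. Their averages over the zeros therefore converge to their $\sigma$-integrals uniformly in $z$. As $\theta\downarrow0$, these integrals decrease to the continuous function $V$, uniformly by Dini's theorem. This gives the first claim. The second holds because no truncation is needed near $c\notin\Sigma$.

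Let $D_n$ be the multiple of $p_n(z)^2(1+z)^{2\lfloor\omega n\rfloor}$ with integral $1$ over $J$, and let $Y$ have density $D_n$ on $J$. Integrating over small neighborhoods of $c$ and using (4) shows that the normalizing integral is at least $e^{2nW(c)-o(n)}$. So $D_n\le e^{2n(W-W(c))+o(n)}$ on $J$. By (3),
$$\Pr[Y<a]=o(1),\qquad\Pr[Y>b]\le e^{-2n(\Gamma-\omega)+o(n)}.$$

Now define
$$F(z)=\int_z^{1+\delta}(x-z)D_n(x)\,dx .$$
This is a polynomial of degree at most $2n(1+\omega)+2$. It is nonnegative on all of $\mathbb R$, because $D_n$ is. On $J$ it equals the expectation of $(Y-z)_+$, so
$$(1-o(1))(a-z)_+\le F(z)\le(b-z)_++2\Pr[Y>b]\qquad\text{for }z\in J.\tag{5}$$
Fix an integer $i$ with $(1+\zeta/3)\big(1-(1+2\delta)^{-2i}\big)>1$, and set
$$H_v(z)=\Big(1+\frac\zeta3\Big)\Big(1-\Big(\frac{2z-1}{1+2\delta}\Big)^{2i}\Big)F(z).$$
Take the largest $n$ with $2n(1+\omega)+2+2i\le k$, so that $2n\sim k/(1+\omega)$.

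For large $k$, the left inequality in (5) and the choice of $i$ give (P1). Outside $J$ we have $H_v\le0$, so (P2) and (P3) hold there. On $J$ we have $H_v\le(1+\zeta/3)F$. The right inequality in (5) then gives (P3), because $b-z\le3/2$. It also gives (P2), because $(\Gamma-\omega)/(1+\omega)>\lambda$. ∎

**Proof of Proposition 1.** Substituting $z=a+u\sin^2\phi$ gives
$$\Gamma(a,u)=2u\int_0^{\pi/2}\frac{\sin^2\phi}{\sqrt{z(1-z)}}\,d\phi .$$
For $a=0$, this equals
$$2\sqrt u\int_0^1\frac{dx}{\sqrt{1-u+ux^2}}=2\operatorname{artanh}\sqrt u .$$
The bound $z(1-z)\le1/4$ gives $\Gamma(a,u)\ge\pi u$. For $a=(1-u)/2$ we have $z(1-z)\ge(1-u^2)/4$, which gives the upper bound on $\Gamma_{\rm mult}$.

The integrand is at most $(u(1-a-u))^{-1/2}$, so $\Gamma(a,u)$ is jointly continuous. The integrand is also at least $\sin^2\phi/\sqrt{(1-a-u)+\cos^2\phi}$. Hence $\Gamma(a,u)\to\infty$ as $a+u\to1$, locally uniformly in $u$. Near any given $u$, the minimization can therefore be restricted to a fixed compact interval of $a$. So the minimum is attained and is continuous in $u$. ∎

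## B Hardness from matching moments

Throughout this appendix, fix the following parameters:

- numbers $0\le a<b<1$, with $\Sigma$ and $V$ as in Lemma 10;
- a point $c$, where $c=0$ if $a=0$ and $c\in(a,b)$ otherwise, so that $c\notin\Sigma$;
- numbers $b'\in(c,b)$ and $\beta\in(0,1)$;
- an integer $k\ge0$ and a number $0<q\le e^{-k\Gamma(a,b-a)}$.

If $a>0$, also put $\chi=V(a)-V(c)>0$ and $\kappa=\min(b-b',c)>0$.

**Two indistinguishable distributions.**

**Lemma 11.** *There are probability measures $\mu_0$ on $\Sigma$ and $\mu_1$ on $\Sigma\cup\{c\}$ that have the same first $k$ moments and satisfy $\mu_1(\{c\})=q$. If $a>0$, each gives mass at most $qe^{-\chi k}$ to $[0,a]$.*

*Proof.* Let $p\neq0$ be a real polynomial of degree at most $k$. The function $\ln|p|-kV$ is subharmonic off $\Sigma$. It is bounded above near infinity, since $V(z)=\ln|z|+o(1)$ there, so it extends subharmonically across infinity. The maximum principle and the continuity of $V$ give
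$$|p(c)|\le e^{kV(c)}\max_\Sigma\,|p|e^{-kV}.$$
By the Hahn–Banach and Riesz representation theorems, there is a signed measure $\nu=\nu_+-\nu_-$ on $\Sigma$ such that
$$\int p\,d\nu=p(c)\ \text{ whenever }\deg p\le k,\qquad\int e^{kV}d|\nu|\le e^{kV(c)} .$$
We have $V\ge V(b)$ on $\Sigma$ and $V(c)\le V(a)$. Hence $Z:=\nu_+(\Sigma)\le e^{k\Gamma(a,b-a)}\le1/q$. If $a>0$, we also get $|\nu|([0,a])\le e^{-\chi k}$. Taking $p=1$ shows that $Z=1+\nu_-(\Sigma)$. With $\delta_z$ denoting a point mass, the required measures are
$$\mu_0=q\,\nu_++(1-qZ)\,\delta_1,\qquad\mu_1=q\,(\delta_c+\nu_-)+(1-qZ)\,\delta_1 .\qquad∎$$

**The random instance.** Split $\mathcal X$ into $A$ and $B$ with $|A|=\lfloor N/2\rfloor$. Label $A$ with $1$ and $B$ with $-1$, and use the absolute loss. Write $\bar f(P)$ for the average of $f$ over $P$. Then
$$L(f)=1-\tfrac12\big(\bar f(A)-\bar f(B)\big)+O(1/N).\tag{6}$$

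Give each $x\in A$ an independent type $\theta_x\sim\mathrm{Bernoulli}(\beta)$, and let $A_0,A_1$ be the two type classes. Given the types, draw $\xi_{xx'}\sim\mu_{\theta_x}$ independently for all $x\in A$ and $x'\in B$, and set
$$d(x,x')=d(x',x)=2-R+R\,\xi_{xx'}.$$
Distinct individuals on the same side are at distance $R$. Each rating equals $2$ with probability $d/2$, and $0$ otherwise.

For $R=4/3$, this $d$ is a metric. Indeed, a triangle on distinct points is either equilateral or has one side of length $4/3$ and two sides in $[2/3,2]$. Those two sides have sum at least $4/3$ and difference at most $4/3$.

**Lemma 12.** *Suppose that:*

- **(H1)** *$\tau+2\varepsilon<R\big((1-\beta)b'-c\big)$;*
- **(H2)** *$\gamma<\beta q/2$;*
- **(H3)** *either $a=0$, or the benchmark is the multifair one and $3qe^{-\chi k}\le\kappa\gamma$.*

*Let $j=\lceil(k+1)/r\rceil$. On the random instance, an algorithm using $m=o(N^{2-1/j})$ samples returns $\varepsilon$-optimal, $(\mathcal C_\gamma,d,\tau)$-metric multifair predictions with probability $o(1)$.*

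*Proof.* Let $f$ be the output. With high probability, $|A_1|=(\beta+o(1))|A|$.

**Step 1: a good competitor.** Define
$$f^*=-1\ \text{ on }B,\qquad f^*=1-R\ \text{ on }A_1,\qquad f^*=1-R+Rb'\ \text{ on }A_0 .$$
These values lie in $[-1,1]$. The quantity $g_{f^*}-d$ equals $R(b'-\xi)$ on pairs between $A_0$ and $B$, and $-R\xi$ on pairs between $A_1$ and $B$. On distinct individuals from the same side it is at most $R(b'-1)$.

If $a=0$, then $\mu_0$ is supported on $[b,1]$. So $g_{f^*}\le d$ everywhere, and $f^*$ is admissible under both benchmarks.

If $a>0$, call a pair *exceptional* if it is diagonal, or if it joins the two sides and has $\xi\le a$. Every other pair has $g_{f^*}-d\le-\kappa$. At most half of all pairs join the two sides. By Lemma 11 and Hoeffding's inequality, the exceptional pairs therefore have density at most $qe^{-\chi k}$ with high probability. Since $g_{f^*}-d\le2\le3-\kappa$ everywhere, (H3) gives
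$$\mathbf E_S[g_{f^*}-d]\le-\kappa+3qe^{-\chi k}/\gamma\le0\qquad\text{for all }S\in\mathcal C_\gamma .$$
So $f^*$ is admissible in this case too.

By (6), with high probability, $\varepsilon$-optimality of $f$ implies
$$\bar f(A)-\bar f(B)\ge2-R+R(1-\beta)b'-2\varepsilon-o(1).\tag{7}$$

**Step 2: the types stay hidden.** Call $x\in A$ *exposed* if some unordered pair $\{x,x'\}$ with $x'\in B$ is sampled at least $j$ times. This has probability at most
$$N\binom mj\Big(\frac2{N^2}\Big)^j\le N\Big(\frac{2m}{N^2}\Big)^j=o(1).$$
By Markov's inequality, only $o(N)$ individuals are exposed, with high probability.

Condition on the list of sampled pairs, which is independent of the instance. If $x$ is not exposed, each pair $\{x,x'\}$ with $x'\in B$ has at most $(j-1)r\le k$ ratings. The probability of any given sequence of these ratings is a polynomial of degree at most $k$ in $\xi_{xx'}$. By Lemma 11, its expectation is the same for both types.

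The variables $\xi_{xx'}$ are independent given the types, and same-side distances are fixed. So the likelihood of the whole sample does not depend on the types of unexposed individuals. Given the sample and the algorithm's coins, $f$ is fixed and these types are still independent $\mathrm{Bernoulli}(\beta)$ variables. By Hoeffding's inequality, $\sum_{x\in A}(\theta_x-\beta)f(x)=o(N)$ with high probability. Hence
$$\bar f(A_1)=\bar f(A)+o(1).\tag{8}$$

**Step 3: a violated comparison.** Let $S$ consist of the pairs $(x,x')\in A_1\times B$ with $\xi_{xx'}=c$, together with their reverses. Given the types, this is a random bipartite graph on $A_1$ and $B$ with edge probability $q$. By Chernoff and union bounds, with high probability every $x\in A_1$ has degree $(q+o(1))|B|$ and every $x'\in B$ has degree $(q+o(1))|A_1|$.

On this event, $S$ has density $\beta q/2+o(1)$, so $S\in\mathcal C_\gamma$ by (H2). The degree bounds also give, simultaneously for all predictions $f$,
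$$\mathbf E_S[g_f]\ge\bar f(A_1)-\bar f(B)-o(1).$$
On $S$ we have $d=2-R+Rc$. If $f$ is $\varepsilon$-optimal, then (7), (8) and (H1) yield, for large $N$,
$$\mathbf E_S[g_f-d]\ge R\big((1-\beta)b'-c\big)-2\varepsilon-o(1)>\tau .$$
So $f$ is not $(\mathcal C_\gamma,d,\tau)$-metric multifair. ∎

**Proof of Theorem 3.** Let $u_0=(\tau+2\varepsilon)/R$. By Proposition 1, there is a $u\in(u_0,1)$ with $(1-\alpha)\Gamma_*(u)<\Gamma_*(u_0)$. Choose $a$ with $\Gamma(a,u)=\Gamma_*(u)$, taking $a=0$ under the individual benchmark, and put $b=a+u$.

Since $R(b-a)>\tau+2\varepsilon$, condition (H1) holds when $c$, $b'$ and $\beta$ are close enough to $a$, $b$ and $0$ respectively. None of these choices depends on $\gamma$. For $\gamma<\beta/4$, set
$$q=\frac{4\gamma}\beta,\qquad k=\Big\lfloor\frac{\ln(1/q)}{\Gamma_*(u)}\Big\rfloor .$$
Then $q\le e^{-k\Gamma(a,u)}$, and (H2) holds. If $a>0$, condition (H3) reads $12e^{-\chi k}\le\kappa\beta$, which holds for small $\gamma$ because $k\to\infty$. Finally, for small $\gamma$,
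$$k+1\ge\frac{\ln(\beta/(4\gamma))}{\Gamma_*(u)}\ge(1-\alpha)\,k_*(\gamma,\tau+2\varepsilon).$$
Lemma 12 now gives the theorem. ∎

**Proof of Proposition 4.** Apply Lemma 12 with $a=c=0$, $b=u$, $q=e^{-k\Gamma_{\rm ind}(u)}$, and $b'$ close enough to $u$ that (H1) holds. ∎
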